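\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\tf}{\widetilde{f}}

\title{A Short Proof of the Optimal Rates for\\ Distributed Learning with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Liu and Wang stated optimal learning rates for distributed ridge regression with random features, including the non-attainable case, with no factor $\log N$ in the rate, the number of partitions or the number of features. In this paper, we give a short proof of their theorem. A leave-one-out identity and an induction on rank-one updates replace the comparison of empirical and expected operators in norm. The same proof handles data-dependent features and unlabeled data. For unlabeled data, we show by a counterexample that the sample size stated by Li, Liu and Wang is too small in general, and we prove a corrected statement.
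\end{abstract}

\section{Introduction}
Kernel ridge regression (KRR) has optimal statistical guarantees \cite{SZ,CDV}, but it is expensive on large samples. Two common remedies are to average estimators trained on disjoint subsets \cite{ZDW} and to replace the kernel by random features \cite{RR07}. The theory has to determine how many subsets, and how few features, preserve the optimal rate.

For random features, Rudi and Rosasco \cite{RR17} answered this question when the regression function lies in the kernel space (the attainable case). For distributed learning, Lin and Cevher \cite{LC} reached a part of the non-attainable case. Li, Liu and Wang \cite{LLW} treated the two methods together. These analyses show that empirical operators are close to their expectations in all directions at once. Matrix concentration gives this at the price of a logarithm, whereas the statements of \cite{LLW} contain none. \textit{We show that the statements need only much weaker estimates, which have short direct proofs and cost no logarithm.}

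We first state one theorem that contains Theorems 1--3 of \cite{LLW}. We then give its version for a single sample, and finally discuss unlabeled data. All proofs are in the appendix. Results of \cite{LLW} are numbered as in its full arXiv version.

\subsection{Our Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{A shorter proof.} Theorem \ref{thm.main} follows from five short lemmas. Beyond scalar inequalities, its only outside tool is Bernstein's inequality for random vectors, and the non-attainable case does not need even that. No matrix concentration or operator interpolation inequality is used.
\item \textbf{The full range of parameters.} We keep the assumptions, the exponents and the logarithmic dependence on the confidence level in \cite{LLW}, including all endpoint cases. We do not track their numerical constants. A supplementary argument, which does use the matrix Bernstein inequality, recovers the single-sample bound stated in their appendix.
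\item \textbf{A correction for unlabeled data.} Theorem 4 of \cite{LLW} follows from Theorem \ref{thm.main} when the compatibility exponent is $\alpha=1$. For $\alpha<1$ it is false in general, and it becomes true with more unlabeled examples.
\end{itemize}

\section{Distributed Learning with Random Features}
Let $\rho$ be a distribution on $\mathcal X\times\R$ with input marginal $\rho_X$, and let $f_\rho(x)=\E[y\mid x]$. The risk $\cE(f)=\E(f(x)-y)^2$ satisfies $\cE(f)-\cE(f_\rho)=\|f-f_\rho\|^2$, in the norm of $L^2=L^2_{\rho_X}$. The kernel has the form $K(x,x')=\E_\omega[\psi(x,\omega)\psi(x',\omega)]$. Independent copies $\omega_1,\dots,\omega_M$ of $\omega$, independent of the data, define the features
\[
\phi_M(x)=M^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big)^\top .
\]

Each of $m$ machines holds $n$ labeled examples from $\rho$ and $n^*-n\ge0$ unlabeled inputs from $\rho_X$, all independent. Put $N=mn$ and $N^*=mn^*$. With $v_{ji}=\phi_M(x_{ji})$ for the $i$-th input of machine $j$, the estimator is
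\begin{equation}\label{eq.estimator}
\hf(x)=\frac1m\sum_{j=1}^m\ip{\widehat w_j}{\phi_M(x)},\qquad
\widehat w_j=(\hC_j+\lambda I)^{-1}\frac1n\sum_{i\ \mathrm{labeled}}y_{ji}v_{ji},\qquad
\hC_j=\frac1{n^*}\sum_{i=1}^{n^*}v_{ji}v_{ji}^\top .
\end{equation}
For $N^*=N$ this is distributed KRR with random features. For $N^*>N$ it is the semi-supervised estimator of \cite{LLW}, adapted from \cite{CLZ}, which multiplies the observed labels by $n^*/n$ and sets the others to zero.

\section{Theoretical Assessment}
\subsection{Assumptions}
Write $\psi_\omega=\psi(\cdot,\omega)$. The integral operator of $K$ on $L^2$ is $L=\E[\psi_\omega\otimes\psi_\omega]$. The following assumptions are those of \cite{LLW}.

\begin{assumption}[Bounded features]\label{asm.rf}
$\psi$ is continuous and $|\psi|\le\kappa$, where $\kappa\ge1$.
\end{assumption}
\begin{assumption}[Moments]\label{asm.moment}
$\E[|y|^p\mid x]\le\frac12p!B^{p-2}\sigma^2$ for all integers $p\ge2$.
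\end{assumption}
\begin{assumption}[Capacity]\label{asm.capacity}
$\cN(t):=\Tr\big(L(L+tI)^{-1}\big)\le Q^2t^{-\gamma}$ for all $t>0$, where $\gamma\in[0,1]$.
\end{assumption}
\begin{assumption}[Regularity]\label{asm.regularity}
$f_\rho=L^rg$ with $\|g\|\le R$, where $r\in(0,1]$.
\end{assumption}
\begin{assumption}[Compatibility]\label{asm.compat}
$\cN_\infty(t):=\sup_\omega\|(L+tI)^{-1/2}\psi_\omega\|^2\le Ft^{-\alpha}$ for all $t>0$, where $\alpha\in[0,1]$.
\end{assumption}

The non-attainable case is $r<1/2$. Assumption \ref{asm.compat} always holds with $\alpha=1$ and $F=\kappa^2$; smaller $\alpha$ describes feature distributions adapted to $\rho_X$. In the theorems we use
\[
\lambda=N^{-\frac1{2r+\gamma}},\qquad \tau=\log\frac{16}{\delta},\qquad
\beta=\begin{cases}\alpha,&0<r\le1/2,\\ \alpha+(2r-1)(1+\gamma-\alpha),&1/2<r\le1,\end{cases}
\]
where $\delta\in(0,1)$. We also fix an arbitrary $a>0$. The constant $c$ and the constants hidden by $\lesssim$ depend only on $a$ and the parameters in the assumptions.

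\subsection{Optimal Rates in the Attainable and Non-attainable Cases}
Let $\E_D$ denote expectation over the data, with the features fixed.

\begin{theorem}\label{thm.main}
Under Assumptions \ref{asm.rf}--\ref{asm.compat}, there is a constant $c$ such that, if
\[
m\le aN^*N^{-\frac1{2r+\gamma}}\qquad\text{and}\qquad M\ge c\,\tau N^{\frac\beta{2r+\gamma}},
\]
then with probability at least $1-\delta$ over the features,
\[
\E_D\,\cE(\hf)-\cE(f_\rho)\le c\,N^{-\frac{2r}{2r+\gamma}}.
\]
\end{theorem}

For $N^*=N$ the first condition reads $m\lesssim N^{\frac{2r+\gamma-1}{2r+\gamma}}$, and we obtain Theorem 3 of \cite{LLW} on its whole range $2r+\gamma\ge1$. The case $\alpha=1$ is their Theorem 2, which contains their Theorem 1.

The appendix of \cite{LLW} restates the result without the expectation (Theorem 5 there). That form also holds.

\begin{theorem}\label{thm.single}
Under Assumptions \ref{asm.rf}--\ref{asm.compat}, let $N^*=N$ and $2r+\gamma\ge1$. There is a constant $c$ such that, if $m\le a\tau^{-1}N^{\frac{2r+\gamma-1}{2r+\gamma}}$ and $M\ge c\,\tau N^{\frac\beta{2r+\gamma}}$, then with probability at least $1-\delta$ over the features and the data,
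\[
\cE(\hf)-\cE(f_\rho)\le c\,\tau^2N^{-\frac{2r}{2r+\gamma}}.
\]
\end{theorem}

\subsection{More Partitions with Unlabeled Data}
Theorem \ref{thm.main} restricts $m$ only through the total number of inputs, so the following is immediate.

\begin{corollary}\label{cor.unlabeled}
With $M$ as in Theorem \ref{thm.main}, its conclusion holds if $m\lesssim N^{\frac{2r+2\gamma-1}{2r+\gamma}}$ and $N^*\gtrsim N\cdot N^{\frac{\gamma}{2r+\gamma}}$.
\end{corollary}

Theorem 4 of \cite{LLW} claims this under the condition $N^*\gtrsim N\cdot N^{\frac{\gamma+\alpha-1}{2r+\gamma}}\vee N$. The two conditions agree if $\alpha=1$ or $\gamma=0$. In general the weaker one does not suffice.

\begin{proposition}\label{prop.counter}
Let $0<\gamma\le\alpha<1$, $r\in(0,1]$ and $2r+\gamma\ge1$. There are a problem satisfying Assumptions \ref{asm.rf}--\ref{asm.compat} and a constant $c'>0$ such that, for any $m,n,n^*$, any $\lambda>0$ and all sufficiently large $M$,
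\[
\PP\Big(\cE(\hf)-\cE(f_\rho)\ge c'\,(n^*)^{-2r}\log^{-2}(2n^*)\Big)\ge\frac12 .
\]
\end{proposition}

\begin{remark}
Theorem 4 of \cite{LLW} permits $n^*\asymp\lambda^{-\max(\alpha,1-\gamma)}$ and arbitrarily large $M$. The lower bound then exceeds the claimed rate $\lambda^{2r}$ by a power of $N$. The same is true of $\E_D\,\cE(\hf)-\cE(f_\rho)$, because the event above has conditional probability at least $1/4$ on a set of features of probability at least $1/3$. We do not decide whether the weaker condition suffices for the remaining parameters.
\end{remark}

\section{Compared with Related Work}
\subsection{From Operator Norms to Fixed Vectors}
The proof in \cite{LLW} uses thirteen lemmas and imports several estimates from \cite{RR17}. Its central step compares two pairs of operators in norm, and two points in that step need repair. First, Lemmas 9 and 11 there apply the vector Bernstein inequality with $\|\E(\xi-\E\xi)^2\|$ in place of $\E\|\xi-\E\xi\|^2$. The matrix Bernstein inequality allows this variance but adds a logarithm. Second, Lemma 9 there bounds a supremum over inputs by $\cN_\infty(\lambda)$, a supremum over features. Proposition \ref{prop.counter} exploits the difference.

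Other analyses do not reach the same conditions. The results of \cite{RR17} need an extra logarithm in $M$. So do the recent results of Wang \cite{Wang}, which go below $2r+\gamma=1$ on one machine under an embedding assumption. Lin and Cevher \cite{LC} use exact kernels and take $m$ polynomially below the threshold. Lanthaler and Nelsen \cite{LN} avoid both matrix concentration and logarithms, for capacity-independent rates on one machine. Limits on the number of machines in particular models appear in \cite{LSC}.

Our replacement for the norm comparison is Lemma \ref{lem.inverse}, which bounds the \emph{mean} of an inverse. This is enough because the inverse is only tested against quantities independent of it. When $r>1/2$, we create that independence by splitting the features into two halves.

\subsection{Origins of the Techniques}
The closest work in method is that of Mourtada and Rosasco \cite{MR}, who analyze well-specified ridge regression by exchangeability. Lemma \ref{lem.inverse}(a), traced against the covariance, is their Lemma 2. Lemma \ref{lem.empirical} adapts the argument of their Lemma 3. We center it at the regularized population solution, as in \cite{SZ}, so that it covers all $r\in(0,1]$. Leave-one-out bounds for KRR go back at least to Zhang \cite{Zhang}, and Sun and Wu \cite{SW} used them for capacity-independent distributed rates.

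We have not seen Lemma \ref{lem.inverse}(b) elsewhere. Tracking an inverse through rank-one updates is familiar from the barrier method \cite{BSS,SV}, and a related iteration of expected updates appears in \cite{CETW}. Lemma \ref{lem.blocks} is the usual median-of-means device. The exponent $\beta$ for $r>1/2$ and the resolvent identity behind it come from \cite{RR17}.

\section{Conclusion}
The optimal rates of \cite{LLW} follow from a leave-one-out identity and a bound on the mean of an inverse, without logarithmic losses. The proof also separates two requirements. Assumption \ref{asm.compat} reduces the number of features, but each machine still needs about $1/\lambda$ inputs in general. Reducing the latter calls for a further assumption on the inputs, such as the embedding condition in \cite{Wang}.

\appendix
\section{Proofs}
The probabilistic tools are collected in Section \ref{sec.prob}, which does not depend on the estimates before it.

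\subsection{Definitions of Linear Operators}
For an operator $A$ we write $A_t=A+tI$, and $\preceq$ is the positive semidefinite order. Define $S:\R^M\to L^2$ by $Sw=\ip{w}{\phi_M(\cdot)}$. Then
\[
C:=S^*S=\E_x[\phi_M(x)\phi_M(x)^\top],\qquad
L_M:=SS^*=\frac1M\sum_{i=1}^M\psi_{\omega_i}\otimes\psi_{\omega_i},
\]
and we put $\cN_M=\Tr(CC_\lambda^{-1})=\Tr(L_ML_{M,\lambda}^{-1})$. The population ridge solution is $w_\lambda=C_\lambda^{-1}S^*f_\rho=S^*L_{M,\lambda}^{-1}f_\rho$. Its residual $\Delta=f_\rho-Sw_\lambda$ satisfies
\begin{equation}\label{eq.residual}
\Delta=\lambda L_{M,\lambda}^{-1}f_\rho,\qquad S^*\Delta=\lambda w_\lambda,\qquad
\|\Delta\|^2+\lambda\|w_\lambda\|^2=\ip{\Delta}{f_\rho}=\lambda\|L_{M,\lambda}^{-1/2}f_\rho\|^2 .
\end{equation}
Let $\theta=\kappa^2/(n^*\lambda)$. We will use that $\|\phi_M(x)\|\le\kappa$, $|f_\rho|\le\sigma$, $\lambda\le1\le\tau$, $\beta\ge\alpha$ and $\lambda^{-\gamma}/N=\lambda^{2r}$.

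\subsection{Error Decomposition}
Shuffling the examples on a machine does not change \eqref{eq.estimator}. We may therefore draw $n^*$ independent examples on each machine and reveal the labels of $n$ of them, chosen uniformly without replacement. Given the features and the inputs, the mean of $\widehat w_j$ is then
\[
\widetilde w_j=\hC_{j,\lambda}^{-1}\frac1{n^*}\sum_{i=1}^{n^*}f_\rho(x_{ji})v_{ji}.
\]
With $\tf=\frac1m\sum_jS\widetilde w_j$ and $u_j=\widetilde w_j-w_\lambda$, it follows that
\begin{equation}\label{eq.decomp}
\E_D\|\hf-f_\rho\|^2=\E_D\|\hf-\tf\|^2+\E_D\|\tf-f_\rho\|^2,\qquad
\tf-f_\rho=\frac1m\sum_{j=1}^mSu_j-\Delta .
\end{equation}

\subsection{Estimates of the Error Terms}
We drop the index $j$ when working on one machine.

\subsubsection{Estimates for Sample Variance}
\begin{lemma}\label{lem.variance}
$\E_D\|\hf-\tf\|^2\le(1+\theta)\sigma^2\cN_M/N$.
\end{lemma}
\begin{proof}
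Condition on the inputs. The functions $H_i=S\hC_\lambda^{-1}v_i$ satisfy
\begin{equation}\label{eq.trace}
\frac1{n^*}\sum_{i=1}^{n^*}\|H_i\|^2=\Tr(C\hC_\lambda^{-1}\hC\hC_\lambda^{-1})\le\Tr(C\hC_\lambda^{-1}).
\end{equation}
The function $S\widehat w$ is the average of $y_iH_i$ over the $n$ drawn indices. Each draw has second moment at most $\sigma^2\Tr(C\hC_\lambda^{-1})$. Two distinct centered draws have nonpositive expected inner product, since the vectors $d_i=f_\rho(x_i)H_i-S\widetilde w$ sum to zero and hence $\sum_{i\ne i'}\ip{d_i}{d_{i'}}\le0$. So $S\widehat w$ has conditional variance at most $\sigma^2\Tr(C\hC_\lambda^{-1})/n$. The machines are conditionally independent, and $\E_D\Tr(C\hC_\lambda^{-1})\le(1+\theta)\cN_M$ by Lemma \ref{lem.inverse}(a).
\end{proof}

\subsubsection{Estimates for Empirical Error}
\begin{lemma}\label{lem.empirical}
$(\E_D\|Su_j\|^2)^{1/2}\le\big((1+\theta)\sqrt\theta+\theta\big)\|\Delta\|$.
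\end{lemma}
\begin{proof}
Let $k=n^*$, add an independent input $x_0$, and put $v_0=\phi_M(x_0)$. By \eqref{eq.residual}, the independent vectors $\xi_i=\Delta(x_i)v_i-\lambda w_\lambda$ are centered, and $\E\|\xi_i\|^2\le\kappa^2\|\Delta\|^2$. With $A=k\hC_\lambda$ we have $Au=\sum_{i=1}^k\xi_i$. Define $A_+=A+v_0v_0^\top$ and $u_+=A_+^{-1}\sum_{i=0}^k\xi_i$. Then
\[
u=u_++A^{-1}\big(v_0\ip{v_0}{u_+}-\xi_0\big),\qquad\text{so}\qquad
|\ip{v_0}{u}|\le(1+\theta)|\ip{v_0}{u_+}|+\frac\theta\kappa\|\xi_0\| .
\]
Since $u_+$ is symmetric in $x_0,\dots,x_k$,
\[
\E\ip{v_0}{u_+}^2=\frac{\E\sum_{i=0}^k\ip{v_i}{u_+}^2}{k+1}
\le\frac{\E\ip{u_+}{A_+u_+}}{k+1}
\le\frac{\E\|\sum_{i=0}^k\xi_i\|^2}{(k+1)k\lambda}\le\theta\|\Delta\|^2 .
\]
Finally $\E_D\|Su\|^2=\E\ip{v_0}{u}^2$, and Minkowski's inequality gives the claim.
\end{proof}

\subsubsection{Estimates for Random Features and Approximation Error}
\begin{lemma}\label{lem.rf}
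If $M\ge c\tau\lambda^{-\beta}$ with $c$ large enough, then with probability at least $1-8e^{-\tau}$,
\[
\cN_M\lesssim\lambda^{-\gamma},\qquad\|\Delta\|\lesssim\lambda^r,\qquad\|w_\lambda\|^2\lesssim1+\lambda^{2r-1}.
\]
\end{lemma}
\begin{proof}
\emph{Effective dimension.} The function $\ell(\omega)=\|L_\lambda^{-1/2}\psi_\omega\|^2$ is at most $F\lambda^{-\alpha}$ and has mean $\cN(\lambda)$. The operator $P=L_ML_{M,\lambda}^{-1}$ satisfies $P\preceq I$ and $\lambda P\preceq L_M$. Hence
\begin{equation}\label{eq.dimension}
\cN_M=\Tr(PLL_\lambda^{-1})+\Tr(\lambda PL_\lambda^{-1})\le\cN(\lambda)+\frac1M\sum_{i=1}^M\ell(\omega_i).
\end{equation}
By \eqref{eq.chernoff}, $\cN_M\lesssim\lambda^{-\gamma}$ except with probability $e^{-\tau}$.

\emph{The case $r\le1/2$.} For every $r$, \eqref{eq.residual} and Corollary \ref{cor.fixed} with $z=f_\rho$ give, except with probability $e^{-\tau}$,
\[
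\|\Delta\|^2+\lambda\|w_\lambda\|^2\le32\lambda\|L_\lambda^{-1/2}L^rg\|^2\lesssim\lambda^{\min(2r,1)}.
\]
This bounds $w_\lambda$ for all $r$, and $\Delta$ for $r\le1/2$.

\emph{The case $r>1/2$.} Put $h=L_\lambda^{-1}f_\rho$, so that $\lambda\|h\|\le R\lambda^r$. Split $\{1,\dots,M\}$ into sets $J_1,J_2$ of size at least $M/3$, and let
\[
z_s=\frac1M\sum_{i\in J_s}\big(\ip{\psi_{\omega_i}}{h}\psi_{\omega_i}-Lh\big),\qquad s=1,2.
\]
Then $f_\rho=L_{M,\lambda}h-z_1-z_2$, so $\Delta=\lambda h-\lambda L_{M,\lambda}^{-1}(z_1+z_2)$. The average $L'$ of $\psi_{\omega_i}\otimes\psi_{\omega_i}$ over $J_2$ is independent of $z_1$, and $L_{M,\lambda}\succeq\frac13L'_\lambda$. Apply Corollary \ref{cor.fixed} to $L'$ conditionally on $z_1$, and then exchange the two sets. Except with probability $2e^{-\tau}$,
\begin{equation}\label{eq.halves}
\|\Delta\|\le R\lambda^r+\sqrt{96\lambda}\,\big(\|L_\lambda^{-1/2}z_1\|+\|L_\lambda^{-1/2}z_2\|\big).
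\end{equation}

Each $ML_\lambda^{-1/2}z_s$ is a sum of centered independent copies of $\zeta=\ip{\psi_\omega}{h}L_\lambda^{-1/2}\psi_\omega$. Let $t=\lambda^{\alpha-\gamma}$ and write $h=h_0+h_1$, where $h_0$ is the component on the eigenvalues of $L$ in $[0,t]$. Then $\|L_\lambda^{1/2}h_0\|\le Rt^{r-1/2}$ and $\|h_1\|\le Rt^{r-1}$. Since $t^{-1}\le\lambda^{-\gamma}t^{-1}=\lambda^{-\alpha}$,
\begin{align*}
\|\zeta\|&\le\ell(\omega)\|L_\lambda^{1/2}h_0\|+\kappa\sqrt{\ell(\omega)}\,\|h_1\|\lesssim t^{r-1/2}\lambda^{-\alpha},\\
\E\|\zeta\|^2&\le2F\lambda^{-\alpha}\|L^{1/2}h_0\|^2+2\kappa^2\cN(\lambda)\|h_1\|^2\lesssim t^{2r-1}\lambda^{-\alpha}.
\end{align*}
For $c\ge1$, the number $\varepsilon=\tau\lambda^{-\alpha}/M$ is at most $\lambda^{\beta-\alpha}=(\lambda/t)^{2r-1}\le1$. By Proposition \ref{prop.bernstein}, except with probability $4e^{-\tau}$,
\[
\|L_\lambda^{-1/2}z_s\|\lesssim t^{r-1/2}(\sqrt\varepsilon+\varepsilon)\le2\lambda^{r-1/2},\qquad s=1,2.
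\]
Substituting this in \eqref{eq.halves} completes the proof.
\end{proof}

\subsection{Proofs of Main Results}
\begin{proof}[Proof of Theorem \ref{thm.main}]
By Lemma \ref{lem.empirical} and Minkowski's inequality, $(\E_D\|\tf-f_\rho\|^2)^{1/2}\le(1+\theta)(1+\sqrt\theta)\|\Delta\|$. With \eqref{eq.decomp} and Lemma \ref{lem.variance}, this gives
\begin{equation}\label{eq.master}
\E_D\|\hf-f_\rho\|^2\le(1+\theta)\frac{\sigma^2\cN_M}{N}+2(1+\theta)^3\|\Delta\|^2 .
\end{equation}
The condition on $m$ says that $\theta\le a\kappa^2$. On the event of Lemma \ref{lem.rf}, both terms are $\lesssim\lambda^{2r}$.
\end{proof}

\begin{remark}
If we also average over the features, the non-attainable case needs no tail bound at all. For $r\le1/2$, $\alpha>0$ and $M\ge4F\lambda^{-\alpha}/\alpha$, Lemma \ref{lem.inverse}(b) with \eqref{eq.residual}, \eqref{eq.dimension} and \eqref{eq.master} gives
\[
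\E\|\hf-f_\rho\|^2\le2(1+\theta)\frac{\sigma^2\cN(\lambda)}N+4(1+\theta)^3R^2\lambda^{2r}.
\]
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm.single}]
Fix features in the event of Lemma \ref{lem.rf}. Now $n^*=n$ and $n\lambda\ge\tau/a$. We bound $\hf-\tf$ and $\bar u=\frac1m\sum_jSu_j$ outside events of total probability $5e^{-\tau}$. By the second identity in \eqref{eq.decomp}, this suffices.

\emph{Sample variance.} Let $T=\frac1m\sum_j\Tr(C\hC_{j,\lambda}^{-1})$. If $n<9\tau$, then $T\le\kappa^2/\lambda\le9a\kappa^2$. Otherwise apply Lemma \ref{lem.blocks} to the block diagonal matrices $X_i=\bigoplus_j(v_{ji}v_{ji}^\top+\lambda I)$ and $P=\bigoplus_jC/m$. By Lemma \ref{lem.inverse}(a) and Markov's inequality, its hypothesis holds with $t=4(1+18a\kappa^2)\cN_M$. So $T\lesssim\lambda^{-\gamma}$ except with probability $e^{-\tau}$.

We have $\hf-\tf=\frac1N\sum_{j,i}(y_{ji}-f_\rho(x_{ji}))H_{ji}$, and $\sum_{j,i}\|H_{ji}\|^2\le NT$ by \eqref{eq.trace}. Given the inputs, Proposition \ref{prop.bernstein} applies with $V=4\sigma^2T/N$ and $b=2B\sqrt{T/N}$. Thus $\|\hf-\tf\|\lesssim\tau\lambda^r$ except with a further probability $2e^{-\tau}$.

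\emph{Empirical error for moderate $\tau$.} The $Su_j$ are i.i.d., and $\E_D\|Su_j\|^2\lesssim\theta\lambda^{2r}\lesssim\lambda^{2r}$ by Lemma \ref{lem.empirical}. Since $\theta/m=\kappa^2/(N\lambda)$, Chebyshev's inequality gives
\[
\|\bar u\|^2\lesssim\Big(1+\frac{e^\tau}{N\lambda}\Big)\lambda^{2r}
\]
except with probability $e^{-\tau}$. This is enough if $e^\tau\le N\lambda$. It is also enough if $2r+\gamma=1$, because then $N\lambda=1$ and $\tau\le a$.

\emph{Empirical error for large $\tau$.} In the remaining case $N\lambda<e^\tau$ and $N\lambda$ is a fixed positive power of $N$, so $\log N\lesssim\tau$. Let $s=\Lambda\lambda$ for a constant $\Lambda\ge1$, and let $\eta=\kappa^2/(ns)\le a\kappa^2/(\Lambda\tau)$. The matrix $Y_j=C_s^{-1/2}(C-\hC_j)C_s^{-1/2}$ is a sum of $n$ independent centered matrices $\preceq\eta I$, and $\E Y_j^2\preceq\eta CC_s^{-1}$. Raising the top eigenvalue of this bound to $\eta$ gives a matrix $V$ with $\|V\|=\eta$ and $\Tr V\le\eta(1+\kappa^2/s)\le2\eta\kappa^2N$. For $\Lambda$ large enough, Proposition \ref{prop.matrix} yields
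\[
\PP\big(\max_j\lambda_{\max}(Y_j)\ge\tfrac12\big)\le8\kappa^2N^2e^{-1/(10\eta)}\le e^{-\tau}.
\]
Outside this event $C\preceq2\hC_{j,s}\preceq2\Lambda\hC_{j,\lambda}$, so $\|S\hC_{j,\lambda}^{-1/2}\|^2\le2\Lambda$ for every $j$. Recall that $u_j=\hC_{j,\lambda}^{-1}(q_j-S^*\Delta)$ with $q_j=\frac1n\sum_i\Delta(x_{ji})v_{ji}$. By Cauchy--Schwarz, $\|\hC_{j,\lambda}^{-1/2}q_j\|^2\le\frac1n\sum_i\Delta(x_{ji})^2$. Hence, by \eqref{eq.chernoff}, except with a further probability $e^{-\tau}$,
\[
\|\bar u\|^2\lesssim\|\Delta\|^2+\frac1N\sum_{j,i}\Delta(x_{ji})^2
\le3\|\Delta\|^2+\frac{\tau(\sigma+\kappa\|w_\lambda\|)^2}{N}\lesssim\tau\lambda^{2r}.
\]
The last step uses Lemma \ref{lem.rf} and $1/N\le\min(\lambda,\lambda^{2r})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.counter}]
Let $\rho_X$ give mass $\mu_i\propto i^{-1/\gamma}$ to each integer $i\ge1$. Let the values $\psi(i,\omega)$ be independent uniform signs, extended piecewise linearly to a bounded function on $\R$. Then $K(i,i')=\mathbf 1_{i=i'}$, and $L$ is multiplication by $\mu_i$. Therefore
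\[
\cN_\infty(t)=\cN(t)=\sum_i\frac{\mu_i}{\mu_i+t}\lesssim\min(t^{-\gamma},t^{-1})\le t^{-\alpha}.
\]
Take $g(i)=(i\mu_i)^{-1/2}/\log(i+1)$, $f_\rho=L^rg$ and $y=f_\rho(x)$. We have $g\in L^2$, and $f_\rho$ is bounded because $2r+\gamma\ge1$. So all five assumptions hold.

Let $i_0$ be the least index with $n^*\mu_{i_0}\le1/8$. Let $f$ equal $f_\rho$ on $\{i_0,\dots,2i_0\}$ and zero elsewhere. Since $\mu_{i_0}\asymp1/n^*$,
\[
\|f\|^2=\sum_{i=i_0}^{2i_0}\frac{\mu_i^{2r}}{i\log^2(i+1)}\gtrsim\frac{(n^*)^{-2r}}{\log^2(2n^*)}.
\]
As $M\to\infty$, the values $\ip{\phi_M(i)}{\phi_M(i')}$ converge almost surely to $K(i,i')$. Hence $\hf(i)$ converges to $\hf_\infty(i)$, the estimator with the exact kernel. If a machine sees the input $i$ exactly $Z$ times, $Z'$ of them with a label, its exact estimator at $i$ is
\[
f_\rho(i)\,\frac{(n^*/n)Z'}{Z+n^*\lambda}.
\]
As $\E[Z'\mid Z]=Zn/n^*$, this has mean at most $f_\rho(i)\PP(Z\ge1)\le f_\rho(i)n^*\mu_i$. So the nonnegative variable $\ip{\hf_\infty}{f}$ has mean at most $\|f\|^2/8$, and is less than $\|f\|^2/2$ with probability at least $3/4$. For all large $M$ we thus have $\ip{\hf}{f}<\|f\|^2/2$ with probability at least $1/2$. On that event $\ip{f_\rho-\hf}{f}\ge\|f\|^2/2$, so $\|\hf-f_\rho\|\ge\|f\|/2$.
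\end{proof}

\subsection{Probabilistic Inequalities}\label{sec.prob}
If $Z_1,\dots,Z_k\in[0,b]$ are i.i.d., then $\E e^{Z_1/b}\le e^{2\E Z_1/b}$. By Markov's inequality, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq.chernoff}
\frac1k\sum_{i=1}^kZ_i\le2\,\E Z_1+\frac{b\tau}{k}.
\end{equation}
We quote two standard results. The second is used only for Theorem \ref{thm.single}.

\begin{proposition}[{Pinelis--Sakhanenko; see \cite[Theorem 3.3.4]{Yur}}]\label{prop.bernstein}
Let $\xi_i$ be finitely many independent centered vectors in a separable Hilbert space, with $\sum_i\E\|\xi_i\|^p\le\frac12p!Vb^{p-2}$ for all integers $p\ge2$. Then $\|\sum_i\xi_i\|\le\sqrt{2V\tau}+2b\tau$ with probability at least $1-2e^{-\tau}$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 7.7.1]{Tropp}}]\label{prop.matrix}
Let $Y$ be a finite sum of independent centered symmetric matrices, each $\preceq bI$, and let $\E Y^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$,
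\[
\PP(\lambda_{\max}(Y)\ge t)\le\frac{4\Tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).
\]
\end{proposition}

The next lemma is applied to the inputs through part (a), and to the features through part (b).

\begin{lemma}[Mean of the inverse]\label{lem.inverse}
Let $v_1,\dots,v_k$ be independent copies of a vector $v$ in a separable Hilbert space, with $\|v\|\le\kappa$. Put $\Sigma=\E[v\otimes v]$ and $\widehat\Sigma=\frac1k\sum_iv_i\otimes v_i$, and let $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item $\E\,\widehat\Sigma_\lambda^{-1}\preceq\big(1+\frac{\kappa^2}{k\lambda}\big)\Sigma_\lambda^{-1}$.
\item If $\|\Sigma_t^{-1/2}v\|^2\le Ft^{-\alpha}$ for all $t>0$, with $\alpha>0$, and $k\ge4F\lambda^{-\alpha}/\alpha$, then $\E\,\widehat\Sigma_\lambda^{-1}\preceq2\Sigma_\lambda^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U_j=k\lambda I+\sum_{i\le j}v_i\otimes v_i$, and define the deterministic quantities
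\[
\Gamma(s)=k\lambda I+s\Sigma,\qquad q(s)=\operatorname*{ess\,sup}\ip{v}{\Gamma(s)^{-1}v},\qquad
s_0=0,\quad s_{j+1}=s_j+\frac1{1+q(s_j)} .
\]
We claim that $\E U_j^{-1}\preceq\Gamma(s_j)^{-1}$. This is an equality for $j=0$. Assume it for $j$, and write $v=v_{j+1}$, $\Gamma=\Gamma(s_j)$ and $\eta=s_{j+1}-s_j$. For a fixed vector $z$, the Sherman--Morrison formula gives
\[
\ip{z}{U_{j+1}^{-1}z}=\min_{t\in\R}\big\{t^2+\ip{z-tv}{U_j^{-1}(z-tv)}\big\}.
\]
Choose $t=\eta\ip{v}{\Gamma^{-1}z}$. Then $z-tv$ is independent of $U_j$, so the induction hypothesis applies to it. Using $1+\ip{v}{\Gamma^{-1}v}\le1/\eta$, we get
\begin{align*}
\E\ip{z}{U_{j+1}^{-1}z}
&\le\E\big[t^2+\ip{z-tv}{\Gamma^{-1}(z-tv)}\big]
\le\ip{z}{\Gamma^{-1}z}-\eta\,\E\ip{v}{\Gamma^{-1}z}^2\\
&=\ip{z}{(\Gamma^{-1}-\eta\Gamma^{-1}\Sigma\Gamma^{-1})z}
\le\ip{z}{(\Gamma+\eta\Sigma)^{-1}z}.
\end{align*}
The last step is $1-x\le(1+x)^{-1}$ applied to $\eta\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$. This proves the claim. Since $s_k\le k$, we conclude that $\E\,\widehat\Sigma_\lambda^{-1}\preceq k\Gamma(s_k)^{-1}\preceq(k/s_k)\Sigma_\lambda^{-1}$.

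Part (a) follows from $q\le\kappa^2/(k\lambda)$. For (b), Cauchy--Schwarz gives $v\otimes v\preceq q(s_j)\Gamma(s_j)$, and hence $\Sigma\preceq q(s_j)\Gamma(s_j)$. For $s\in[s_j,s_{j+1}]$ we therefore have $\Gamma(s)\preceq2\Gamma(s_j)$, and so $q(s_j)\le2q(s)$. The hypothesis at $t=k\lambda/s$ gives $q(s)\le F(k\lambda)^{-\alpha}s^{\alpha-1}$. Thus
\[
k-s_k=\sum_{j<k}(s_{j+1}-s_j)\,q(s_j)\le2\int_0^kq(s)\,ds\le\frac{2F\lambda^{-\alpha}}\alpha\le\frac k2 .\qedhere
\]
\end{proof}

\begin{lemma}[Raising the confidence]\label{lem.blocks}
Let $X_1,\dots,X_k\succeq\lambda I$ be i.i.d.\ bounded operators, and let $\bar X_b$ be the average of the first $b$. Let $\Phi(A)=\Tr(PA^{-1})$ for a fixed $P\succeq0$ of finite rank. Suppose that $\tau\ge1$, $k\ge9\tau$, and $\PP(\Phi(\bar X_b)\le t)\ge3/4$ whenever $k/(18\tau)\le b\le k$. Then $\PP(\Phi(\bar X_k)\le4t)\ge1-e^{-\tau}$.
\end{lemma}
\begin{proof}
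Take $p=\lceil8\tau\rceil$ disjoint blocks of size $\lfloor k/p\rfloor\ge k/(2p)$. Call a block good if $\Phi$ of its average is at most $t$. By Hoeffding's inequality, at least half the blocks are good except with probability $e^{-p/8}$. They then contain at least $k/4$ terms, so their joint average $A$ satisfies $\bar X_k\succeq A/4$. Since $\Phi$ is decreasing and convex, $\Phi(\bar X_k)\le4\Phi(A)\le4t$.
\end{proof}

\begin{corollary}\label{cor.fixed}
Under Assumptions \ref{asm.rf} and \ref{asm.compat}, let $\widehat L$ be the average of $k$ independent copies of $\psi_\omega\otimes\psi_\omega$, and let $\lambda\le1\le\tau$. There is $c_0=c_0(F,\alpha)$ such that, if $k\ge c_0\tau\lambda^{-\alpha}$, then for each fixed $z\in L^2$,
\[
\PP\big(\|\widehat L_\lambda^{-1/2}z\|^2\le32\|L_\lambda^{-1/2}z\|^2\big)\ge1-e^{-\tau}.
\]
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem.blocks} with $X_i=\psi_{\omega_i}\otimes\psi_{\omega_i}+\lambda I$, $P=z\otimes z$ and $t=8\|L_\lambda^{-1/2}z\|^2$. For $\alpha>0$, its hypothesis follows from Lemma \ref{lem.inverse}(b) and Markov's inequality. For $\alpha=0$, the operators $L_\lambda^{-1/2}\psi_\omega\otimes L_\lambda^{-1/2}\psi_\omega$ have Hilbert--Schmidt norm at most $F$, so
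\[
\E\|L_\lambda^{-1/2}(\bar X_b-L_\lambda)L_\lambda^{-1/2}\|_{\mathrm{HS}}^2\le F^2/b.
\]
For $b\ge16F^2$, Markov's inequality gives $\bar X_b\succeq L_\lambda/2$ with probability at least $3/4$, which again verifies the hypothesis.
\end{proof}

\end{document}
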